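\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Mset}{\langle M\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ne}{\mathbb{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ns}[1]{\lVert #1\rVert_*}
\newcommand{\no}[1]{\lvert #1\rvert_\Omega}

\title{\textsc{Asymptotic Exactness of Path-Complete LMIs\\ for Linear-Quadratic Control of Switched Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
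We consider the worst-case optimal control of discrete-time switched linear systems with a positive definite quadratic cost, under arbitrary switching. Ninite, Banse, Berger and Jungers bounded the value function by graph-indexed linear matrix inequalities (LMIs), and proved asymptotic exactness for systems \emph{without inputs}. We prove asymptotic exactness for systems \emph{with inputs}, on primal De Bruijn graphs, whenever the optimal value function is finite. In dimension $n$, if the optimal closed loop decays like $C\rho^k$ in the norm given by the value function, the best bound of large order $l$ at any given state has relative error $O(\sqrt n\rho^l)$, with a constant depending only on $C$ and $\rho$. This order is sharp in the worst case. At a slower exponential rate, one solution of the LMIs gives a piecewise linear policy that is nearly optimal at all states. We deduce computable approximation guarantees, and the conjectured necessity of the De Bruijn conditions for stabilizability. Finally, for fixed $n$ and a fixed bound on the ratio of the value function to the state cost, complete graphs with $O(\eps^{-(n-1)})$ nodes reach relative accuracy $\eps$, whatever the numbers of modes and inputs. Over this class of systems, the exponent $n-1$ is optimal.
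\end{abstract}

\section{Introduction}

In a switched linear system with inputs, the state evolves as
\[
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k ,
\]
where $\sigma(k)$ is one of $M$ modes. We take the switching to be adversarial: the input is a function of the state alone, and a policy is judged by its largest total quadratic cost over all mode sequences. The smallest such cost from a state $x$ is the \emph{optimal value function} $J^*(x)$. With one mode, it is given by a Riccati equation. With several modes, it generally has to be approximated.

Ninite, Banse, Berger and Jungers~\cite{ninite} proposed to do so with the path-complete graphs of~\cite{ahmadi}. They attach a quadratic function to each node of a graph and a Bellman inequality to each edge. For stable \emph{autonomous} systems, they show that dual De Bruijn graphs of increasing order carry solutions that converge to the value function~\cite[Theorem~2]{ninite}. A node of such a graph lists the \emph{future} modes, and its function is a rescaled cost along these modes. A controller does not know the future modes, so this argument does not extend to inputs.

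For controlled systems, the same paper uses \emph{primal} De Bruijn graphs, whose nodes list the \emph{past} modes. The bounds are proved to be valid, and the best bound at a given state is proved to be nonincreasing in the order. Its limit is not identified, and approximation guarantees are left as an open question~\cite[Sections~7.2 and~8]{ninite}. We show that the limit is $J^*$, determine the worst-case speed of convergence, and find how many nodes a complete graph needs for a given accuracy.

\paragraph{Outline}
Sections~\ref{sec:problem} and~\ref{sec:dp} introduce the problem and the optimal closed loop. All results assume a positive definite cost and, apart from the characterization of stabilizability, a finite $J^*$. Our main result is in Section~\ref{sec:convergence}: the primal De Bruijn hierarchy converges exponentially fast to $J^*$, both state by state and through solutions that are accurate at all states at once (Theorem~\ref{thm:main}). Hence it detects every stabilizable system (Corollary~\ref{cor:stab}), and it gives a semidefinite program whose solutions have a certified accuracy (Proposition~\ref{prop:sdp}). Section~\ref{sec:tight} shows that the state-by-state rate is sharp in the order and the dimension (Theorem~\ref{thm:sharp}), and that the trace and log-det objectives can fail to converge. Section~\ref{sec:size} lets the graph depend on the system. For fixed $n\geq2$ and a fixed bound on $J^*(x)/x^\top Qx$, the worst-case number of nodes needed for accuracy $\eps$ is then $\eps^{-(n-1)}$ up to a polylogarithmic factor (Theorem~\ref{thm:size}).

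\paragraph{Related work}
The closest work is~\cite{ninite}. Its sequel~\cite{ninite2} extends synthesis to all path-complete graphs; its stated contributions concern the validity and computation of the bounds, rather than their distance to $J^*$. The one-node LMI is due to~\cite{kothare}, and nested LMIs for controllers that depend on a window of past modes go back to~\cite{leedullerud,leekhar}. Another classical way to approximate min--max costs at one state is to optimize over a finite scenario tree~\cite{scokaert}. That approach does not by itself produce a solution of the graph LMIs.

For stabilization without a cost, the piecewise linear policies used here were introduced in~\cite{dellarossa}. Alves Lima, Della Rossa and Girard~\cite{lima} proved that the LMIs on their \emph{feedback-tree} graphs are necessary and sufficient for stabilizability. They record the same statement for De Bruijn graphs as an unproven conjecture.

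Our proofs use several known ideas. From~\cite{lima} we take the superposition of finitely many closed-loop trajectories along a tree of modes. We select these trajectories with the extremal ellipsoid of John~\cite{john}, in the form of Kiefer and Wolfowitz~\cite{kiefer}. We combine quadratic functions by infimal convolution, which is related to composite quadratic functions~\cite{hulin} and to the sum lift of~\cite{debauche}. Measuring convergence by the ratio of the value function to the stage cost follows~\cite{lincoln}. Lower bounds on the number of quadratic pieces, for a different approximation scheme, appear in~\cite{gaubert}. The new step is to embed exact optimal trajectories in the graph, and to absorb their truncation error in a second component whose effect on the bound tends to zero.

\paragraph{Notations}
We write $\Mset=\{1,\dots,M\}$. Elements of $\Mset^k$ are words, $\varnothing$ is the empty word, juxtaposition is concatenation, and, within a word, $2^k$ is the letter $2$ repeated $k$ times. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, the standard basis is $e_1,\dots,e_n$, and $t_+=\max\{t,0\}$. We often use
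\begin{equation}\label{eq:young}
(s+t)^2\leq(1+\eps)s^2+(1+1/\eps)t^2,\qquad s,t\in\R,\ \eps>0 .
\end{equation}

\section{Problem statement}\label{sec:problem}

\subsection{Switched systems and optimal value function}

We consider the system and cost
\begin{equation}\label{eq:system}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad c(x,u)=x^\top Qx+u^\top Ru,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $\sigma:\Ne\to\Mset$, $M\geq2$, $Q\succ0$ and $R\succ0$. Autonomous systems are the case $B_1=\dots=B_M=0$.

\begin{definition}[Value functions]
For a policy $\phi:\R^n\to\R^m$, let $J^\phi(x)\coloneqq\sup_\sigma\sum_{k\geq0}c(x_k,\phi(x_k))$, where $x_0=x$ and $u_k=\phi(x_k)$. The \emph{optimal value function} is $J^*(x)\coloneqq\inf_\phi J^\phi(x)$.
\end{definition}

\begin{assumption}\label{ass}
$J^*(x)<\infty$ for all $x\in\R^n$.
\end{assumption}

This assumption is equivalent to exponential stabilizability (Corollary~\ref{cor:stab}). For autonomous systems, it is therefore the stability hypothesis of~\cite[Theorem~2]{ninite}.

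\subsection{Complete graphs and certificates}

A finite labeled graph $\calG=(\calS,\calE)$, with $\calE\subseteq\calS\times\calS\times\Mset$, is \emph{complete} if every node has an outgoing edge with each label.

\begin{definition}[De Bruijn]
The \emph{primal De Bruijn graph} $\calH_l(M)$ of order $l\geq1$ has node set $\Mset^l$ and edges $(j_1\cdots j_l,\ j_2\cdots j_l\,i,\ i)$ for all $j_1,\dots,j_l,i\in\Mset$.
\end{definition}

This graph is complete. We write the most recent mode last, whereas~\cite{ninite} writes it first.

\begin{definition}[Certificate]
A \emph{certificate} on a complete graph $(\calS,\calE)$ consists of functions $V_\alpha(x)=x^\top P_\alpha x$ with $P_\alpha\succ0$ and gains $K_\alpha\in\R^{m\times n}$, for $\alpha\in\calS$, such that
\begin{equation}\label{eq:cert}
V_\alpha(x)\geq c(x,K_\alpha x)+V_\beta(A_ix+B_iK_\alpha x),\qquad\forall\,x\in\R^n,\ \forall\,(\alpha,\beta,i)\in\calE .
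\end{equation}
Its \emph{bound} is $V\coloneqq\min_\alpha V_\alpha$. Its \emph{policy} is $\phi(x)\coloneqq K_\alpha x$, where $\alpha$ attains this minimum at $x$.
\end{definition}

We use two results of~\cite{ninite}. First, every certificate satisfies~\cite[Theorem~3]{ninite}
\begin{equation}\label{eq:sound}
J^*(x)\leq J^\phi(x)\leq V(x),\qquad\forall\,x\in\R^n .
\end{equation}
In particular, no certificate exists without Assumption~\ref{ass}. Second, the inequalities~\eqref{eq:cert}, and any constraint $V_\alpha(y)\leq t$ with $y$ fixed, are LMIs in $P_\alpha^{-1}$, $K_\alpha P_\alpha^{-1}$ and $t$~\cite[Proposition~7 and Appendix~A]{ninite}. Hence semidefinite programming computes the \emph{pointwise bound}
\[
g_l(x)\coloneqq\inf\{V(x): V\text{ is the bound of a certificate on }\calH_l(M)\},
\]
where the infimum of the empty set is $+\infty$.

\section{Dynamic programming and the optimal closed loop}\label{sec:dp}

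The next proposition is a standard consequence of value iteration. A version for a different cost is proved in~\cite{lima2}.

\begin{proposition}\label{prop:bellman}
Under Assumption~\ref{ass}, $\ns{x}\coloneqq\sqrt{J^*(x)}$ is a norm. Moreover, there is a policy $\phi^*$ such that, with $f_i(x)\coloneqq A_ix+B_i\phi^*(x)$ and $c^*(x)\coloneqq c(x,\phi^*(x))$,
\begin{equation}\label{eq:bellman}
c^*(x)+\ns{f_i(x)}^2\leq\ns{x}^2,\qquad\forall\,x\in\R^n,\ \forall\,i\in\Mset .
\end{equation}
\end{proposition}

\begin{proof}
Let $J_0=0$ and $J_{k+1}(x)=\min_u\{c(x,u)+\max_iJ_k(A_ix+B_iu)\}$. By induction, the $J_k$ form a nondecreasing sequence of finite, convex, even functions, homogeneous of degree two. For every policy, $J^\phi(x)=c(x,\phi(x))+\max_iJ^\phi(A_ix+B_i\phi(x))$, so $J_k\leq J^\phi$ by induction. Thus $J_\infty\coloneqq\lim_kJ_k\leq J^*$.

Fix $x$, and let $u_k$ attain the minimum defining $J_{k+1}(x)$. Since $u_k^\top Ru_k\leq J^*(x)$, the sequence $(u_k)$ has a limit point $\phi^*(x)$. For $j\leq k$, we have $J_\infty(x)\geq c(x,u_k)+\max_iJ_j(A_ix+B_iu_k)$. Let $k\to\infty$ along a subsequence, using the continuity of $J_j$, and then let $j\to\infty$. This gives $J_\infty(x)\geq c^*(x)+\max_iJ_\infty(f_i(x))$.

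Summing along trajectories yields $J^{\phi^*}\leq J_\infty$. So $J_\infty=J^*$ and~\eqref{eq:bellman} holds. Finally, $J^*$ is finite, convex, even, homogeneous of degree two and at least $x^\top Qx$. Its square root is the gauge of a symmetric convex body, hence a norm.
\end{proof}

We fix such a policy $\phi^*$. By~\eqref{eq:bellman}, $\phi^*(0)=0$. For a word $w$, define $f_w$ by $f_\varnothing(x)=x$ and $f_{wi}=f_i\circ f_w$. We also fix constants $\gamma>1$, $C\geq1$ and $\rho\in(0,1)$ such that, for all $x\in\R^n$,
\begin{gather}
J^*(x)\leq\gamma\,x^\top Qx,\label{eq:gamma}\\
\ns{f_w(x)}\leq C\rho^k\ns{x},\qquad\forall\,k\in\Ne,\ \forall\,w\in\Mset^k.\label{eq:decay}
\end{gather}
A suitable $\gamma$ exists because all norms on $\R^n$ are equivalent. By~\eqref{eq:bellman} and~\eqref{eq:gamma}, one can always take
\begin{equation}\label{eq:default}
C=1,\qquad\rho=\sqrt{1-1/\gamma}.
\end{equation}
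The estimates below are expressed in terms of
\[
\Lambda\coloneqq\frac{C}{1-\rho},\qquad
\eta_L\coloneqq C\sqrt n\,\rho^L,\qquad
\eps_L\coloneqq\frac{\Lambda\eta_L}{1-\eta_L},\qquad
N(\delta)\coloneqq2n\left\lceil\frac{2\sqrt{n\gamma}}{\delta}\right\rceil^{n-1}.
\]

\section{Results for controlled switched linear systems}\label{sec:convergence}

\subsection{Convergence on primal De Bruijn graphs}

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:system} under Assumption~\ref{ass}, and let $L\geq1$ satisfy $\eta_L<1$.
\begin{enumerate}
\item[(i)] The graph $\calH_L(M)$ carries a certificate, and
\[
J^*(x)\leq g_L(x)\leq(1+\eps_L)^2J^*(x),\qquad\forall\,x\in\R^n .
\]
\item[(ii)] If $l\geq L+\log_MN(C\rho^L)$, then $\calH_l(M)$ carries a certificate whose bound and policy satisfy
\[
J^*(x)\leq J^\phi(x)\leq V(x)\leq(1+\sqrt2\,\eps_L)^2J^*(x),\qquad\forall\,x\in\R^n .
\]
\end{enumerate}
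In particular, for all large $l$, there are certificates on $\calH_l(M)$ whose bounds $V^l$ satisfy
\[
\sup_{x\neq0}\frac{V^l(x)}{J^*(x)}=1+O(\rho^{\theta l}),\qquad\theta\coloneqq\frac1{1+(n-1)\log_M(1/\rho)},
\]
where the implied constant depends on the system.
\end{theorem}

\begin{remark}
Part~(ii) extends the conclusion of~\cite[Theorem~2]{ninite} to systems with inputs, with primal graphs in place of dual ones. It also shows that the synthesized policies approach optimality. Part~(i) concerns the optimal value of the pointwise program solved in~\cite[Section~7.2]{ninite}. That program treats each of the $M^L$ nodes in turn. Our proof shows that optimizing at the single node $2^{L-1}1$ already gives the estimate.\hfill$\triangleleft$
\end{remark}

The proof uses three lemmas. The first allows us to build certificates in redundant coordinates.

\begin{lemma}\label{lem:lift}
Let $(\calS,\calE)$ be a complete graph. For each $\alpha\in\calS$, let $x_\alpha:\R^D\to\R^n$ be linear and onto, let $u_\alpha:\R^D\to\R^m$ be linear, and let $q_\alpha$ be a positive definite quadratic form on $\R^D$. Assume that for each $(\alpha,\beta,i)\in\calE$ and $\xi\in\R^D$, there is $\xi'\in\R^D$ with
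\begin{equation}\label{eq:lift}
x_\beta(\xi')=A_ix_\alpha(\xi)+B_iu_\alpha(\xi),\qquad q_\alpha(\xi)\geq c(x_\alpha(\xi),u_\alpha(\xi))+q_\beta(\xi').
\end{equation}
Then the functions $V_\alpha(x)\coloneqq\min\{q_\alpha(\xi):x_\alpha(\xi)=x\}$, with suitable gains, form a certificate.
\end{lemma}

\begin{proof}
The minimizer is a least-norm solution of a linear system, so it equals $T_\alpha x$ for some injective matrix $T_\alpha$. Hence $V_\alpha$ is a positive definite quadratic form. Set $K_\alpha x\coloneqq u_\alpha(T_\alpha x)$. Applying~\eqref{eq:lift} to $\xi=T_\alpha x$ and using $q_\beta(\xi')\geq V_\beta(x_\beta(\xi'))$ gives~\eqref{eq:cert}.
\end{proof}

The second lemma replaces the optimal closed loop by trajectories that are linear in the initial state, at the price of a factor $\sqrt n$. It is a quantitative form of the superposition in~\cite[proof of Theorem~2]{lima}.

\begin{lemma}\label{lem:linear}
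There are a norm $\no{\cdot}$ induced by an inner product, and matrices $X_w,U_w$ indexed by words, such that $X_\varnothing=I$, $X_{wi}=A_iX_w+B_iU_w$, and, for all $s\in\R^n$ and $w\in\Mset^k$,
\[
\no{s}\leq\sqrt n\,\ns{s},\qquad\ns{X_ws}\leq C\rho^k\no{s},\qquad\sqrt{c(X_ws,U_ws)}\leq C\rho^k\no{s}.
\]
\end{lemma}

\begin{proof}
Following~\cite{john,kiefer}, let $\Omega$ maximize the determinant over the convex hull of $\{yy^\top:\ns{y}=1\}$, which is compact. Then $\Omega\succ0$, and $\Omega=\sum_j\mu_jy_jy_j^\top$ is a finite convex combination with $\ns{y_j}=1$. If $\ns{y}=1$, the derivative of $\log\det((1-t)\Omega+tyy^\top)$ at $t=0$ is $y^\top\Omega^{-1}y-n$, and it must be nonpositive. This proves the first estimate for $\no{s}^2\coloneqq s^\top\Omega^{-1}s$. Define
\[
X_w\coloneqq\sum_j\mu_j\,f_w(y_j)\,y_j^\top\Omega^{-1},\qquad
U_w\coloneqq\sum_j\mu_j\,\phi^*(f_w(y_j))\,y_j^\top\Omega^{-1}.
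\]
The two identities follow directly. By Cauchy--Schwarz,
\[
\sum_j\mu_j|y_j^\top\Omega^{-1}s|\leq\Big(\sum_j\mu_j(y_j^\top\Omega^{-1}s)^2\Big)^{1/2}=\no{s}.
\]
Also, $\sqrt{c^*(f_w(y_j))}\leq\ns{f_w(y_j)}\leq C\rho^k$ by~\eqref{eq:bellman} and~\eqref{eq:decay}. The triangle inequalities for the norms $\ns{\cdot}$ and $\sqrt c$ now give the other two estimates.
\end{proof}

The third lemma discretizes the set of directions.

\begin{lemma}\label{lem:cells}
For $\delta>0$, there are $N(\delta)$ polytopes $D_b\subseteq\R^n\setminus\{0\}$, depending only on $Q$, $\gamma$ and $\delta$, whose cones cover $\R^n$ and which satisfy $\ns{y-y'}\leq\delta\ns{y'}$ for all $y,y'\in D_b$. Moreover, there are vectors $z_b$ with $\ns{z_b}=1$ such that every $x$ in the cone over $D_b$ can be written as
\begin{equation}\label{eq:round}
x=t(z_b+d),\qquad0\leq t\leq\ns{x},\qquad\ns{d}\leq\delta .
\end{equation}
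\end{lemma}

\begin{proof}
Choose coordinates in which $Q=I$, so that $|x|\leq\ns{x}\leq\sqrt\gamma|x|$. Divide the facets of $[-1,1]^n$ into $N(\delta)$ equal cubes $D_b$ of side at most $\delta/\sqrt{n\gamma}$. Two points of the same cube satisfy $\ns{y-y'}\leq\delta\leq\delta\ns{y'}$. Let $y_b$ minimize $\ns{\cdot}$ on $D_b$, and set $z_b=y_b/\ns{y_b}$. For $x=sy$ with $s\geq0$ and $y\in D_b$, take $t=s\ns{y_b}$ and $d=(y-y_b)/\ns{y_b}$.
\end{proof}

The main construction comes next. It writes the state as a multiple of a point on an optimal trajectory, plus a remainder steered by Lemma~\ref{lem:linear}. Only the remainder pays the factor $\sqrt n$. After $L$ steps, what is left of either part is restarted as a new remainder.

\begin{proposition}\label{prop:core}
Let $\eta\coloneqq\eta_L<1$, $p\in\Ne$ and $\delta\geq0$. For each $b\in\Mset^p$, let $z_b$ satisfy $\ns{z_b}=1$, and let $\omega_b\coloneqq2^{L-1}1b$. Set
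\[
\eps\coloneqq\frac{\Lambda\sqrt{\eta^2+n\delta^2}}{1-\eta},\qquad v_0\coloneqq\frac{(1+1/\eps)\Lambda^2}{1-\eta}.
\]
Then $\calH_{L+p}(M)$ carries a certificate such that $V_\alpha\leq nv_0J^*$ for every node $\alpha$, and
\begin{equation}\label{eq:root}
V_{\omega_b}(z_b+d)\leq(1+\eps)^2,\qquad\forall\,b\in\Mset^p,\ \forall\,d\text{ with }\ns{d}\leq\delta .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. Disjoint trees in the graph.}
Call a node \emph{marked} if it has the form
\[
\alpha=2^{L-1-k}\,1\,b\,w,\qquad0\leq k\leq L-1,\quad b\in\Mset^p,\quad w\in\Mset^k .
\]
The position of the first letter $1$ determines $k$, and hence $b$ and $w$. We may therefore set $y_\alpha\coloneqq f_w(z_b)$. For an unmarked node, set $y_\alpha\coloneqq0$. Call $\alpha$ \emph{inner} if it is marked with $k\leq L-2$.

Consider an edge $(\alpha,\beta,i)$. If $\alpha$ is inner, then $\beta=2^{L-2-k}1bwi$, so $y_\beta=f_i(y_\alpha)$. Otherwise, either $y_\alpha=0$ or $wi$ has length $L$, and in both cases $\ns{f_i(y_\alpha)}\leq C\rho^L$.

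\medskip\noindent\textbf{Step 2. Redundant coordinates.}
Set $a\coloneqq1+\eps$, $a'\coloneqq1+1/\eps$, and
\[
v_{k+1}\coloneqq v_k-a'\Lambda C\rho^k,\qquad h\coloneqq\frac{v_0\eta^2}{1-\eta}.
\]
Since $\sum_{k\geq0}C\rho^k=\Lambda$, we have $v_k\geq v_0-a'\Lambda^2=\eta v_0>0$ for all $k$. For $0\leq k\leq L$, let $\alpha[k]$ be the word formed by the last $k$ letters of $\alpha$. For $\xi=(\tau,s_0,\dots,s_{L-1})\in\R\times(\R^n)^L$, define
\begin{gather*}
x_\alpha(\xi)\coloneqq\tau y_\alpha+\sum_{k=0}^{L-1}X_{\alpha[k]}s_k,\qquad
u_\alpha(\xi)\coloneqq\tau\phi^*(y_\alpha)+\sum_{k=0}^{L-1}U_{\alpha[k]}s_k,\\
q_\alpha(\xi)\coloneqq\big(a\ns{y_\alpha}^2+h\big)\tau^2+\sum_{k=0}^{L-1}v_k\no{s_k}^2 .
\end{gather*}
The form $q_\alpha$ is positive definite, and $x_\alpha$ is onto because $X_\varnothing=I$.

\medskip\noindent\textbf{Step 3. The edge inequalities.}
Fix an edge $(\alpha,\beta,i)$ and a vector $\xi$. Since $\alpha[k]\,i=\beta[k+1]$,
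\[
A_ix_\alpha(\xi)+B_iu_\alpha(\xi)=\tau f_i(y_\alpha)+\sum_{k=0}^{L-1}X_{\beta[k+1]}s_k .
\]
This vector equals $x_\beta(\xi')$ if we set $s'_{k+1}\coloneqq s_k$ for $0\leq k\leq L-2$, and
\[
(\tau',s_0')\coloneqq
\begin{cases}
\big(\tau,\ X_{\beta[L]}s_{L-1}\big)&\text{if $\alpha$ is inner,}\\
\big(0,\ X_{\beta[L]}s_{L-1}+\tau f_i(y_\alpha)\big)&\text{otherwise.}
\end{cases}
\]
In the first case, Lemma~\ref{lem:linear} gives $\no{s_0'}\leq\eta\no{s_{L-1}}$, so $v_0\no{s_0'}^2\leq v_L\no{s_{L-1}}^2$. In the second case, Lemma~\ref{lem:linear} and Step~1 give $\no{s_0'}\leq\eta(\no{s_{L-1}}+|\tau|)$. By~\eqref{eq:young},
\[
v_0\no{s_0'}^2\leq v_0\eta^2\Big(\frac{\no{s_{L-1}}^2}{\eta}+\frac{\tau^2}{1-\eta}\Big)\leq v_L\no{s_{L-1}}^2+h\tau^2 .
\]
In both cases, it follows that
\begin{equation}\label{eq:next}
q_\beta(\xi')\leq\big(a\ns{f_i(y_\alpha)}^2+h\big)\tau^2+\sum_{k=0}^{L-1}v_{k+1}\no{s_k}^2 .
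\end{equation}
For the stage cost, we use the triangle inequality and Lemma~\ref{lem:linear}, followed by~\eqref{eq:young} and Cauchy--Schwarz:
\begin{align}
c(x_\alpha(\xi),u_\alpha(\xi))
&\leq\Big(|\tau|\sqrt{c^*(y_\alpha)}+\sum_{k=0}^{L-1}C\rho^k\no{s_k}\Big)^2\nonumber\\
&\leq a\,c^*(y_\alpha)\tau^2+a'\Lambda\sum_{k=0}^{L-1}C\rho^k\no{s_k}^2
=a\,c^*(y_\alpha)\tau^2+\sum_{k=0}^{L-1}(v_k-v_{k+1})\no{s_k}^2 .\label{eq:stage}
\end{align}
By~\eqref{eq:bellman}, the right-hand sides of~\eqref{eq:next} and~\eqref{eq:stage} add up to at most $q_\alpha(\xi)$. Lemma~\ref{lem:lift} thus provides a certificate.

\medskip\noindent\textbf{Step 4. Values of the certificate.}
Taking $s_0=x$ and all other coordinates zero gives $V_\alpha(x)\leq nv_0\ns{x}^2$. At $\alpha=\omega_b$, we have $y_\alpha=z_b$. Taking $\tau=1$, $s_0=d$ and all other coordinates zero gives
\[
V_{\omega_b}(z_b+d)\leq a+h+nv_0\delta^2\leq a+a'\,\frac{\Lambda^2(\eta^2+n\delta^2)}{(1-\eta)^2}=a+a'\eps^2=(1+\eps)^2 .\qedhere
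\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequalities $J^*\leq g_L$ and $J^*\leq J^\phi\leq V$ follow from~\eqref{eq:sound}.

For~(i), let $x\neq0$. Apply Proposition~\ref{prop:core} with $p=0$, $\delta=0$ and $z_\varnothing=x/\ns{x}$. Then $\eps=\eps_L$, and~\eqref{eq:root} gives the result by homogeneity.

For~(ii), let $p=l-L$ and $\delta=C\rho^L$, so that $\eps=\sqrt2\,\eps_L$. Since $M^p\geq N(\delta)$, we can index the polytopes and vectors of Lemma~\ref{lem:cells} by $\Mset^p$, allowing repetitions. By~\eqref{eq:round} and~\eqref{eq:root},
\begin{equation}\label{eq:cone}
V_{\omega_b}(x)\leq(1+\sqrt2\,\eps_L)^2J^*(x)\qquad\text{for all $x$ in the cone over }D_b .
\end{equation}
These cones cover $\R^n$, which proves~(ii).

Finally, $L+\log_MN(C\rho^L)=L/\theta+O(1)$. For large $l$, we can therefore apply~(ii) with $L\geq\theta l-O(1)$, and then $\eps_L=O(\rho^{\theta l})$.
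\end{proof}

\subsection{Necessity of the De Bruijn conditions for stabilizability}

The feasibility statement in Theorem~\ref{thm:main} settles the conjecture on the conditions of~\cite{dellarossa} that is recorded in~\cite[Section~1]{lima}.

\begin{corollary}\label{cor:stab}
For system~\eqref{eq:system}, the following are equivalent:
\begin{enumerate}
\item[(a)] some policy makes the closed loop exponentially stable, uniformly in the switching signal;
\item[(b)] Assumption~\ref{ass} holds;
\item[(c)] for some $l$, there are $P_\alpha\succ0$ and $K_\alpha$ such that $(A_i+B_iK_\alpha)^\top P_\beta(A_i+B_iK_\alpha)\prec P_\alpha$ for every edge $(\alpha,\beta,i)$ of $\calH_l(M)$.
\end{enumerate}
In that case, (c) holds for every $l$ with $\eta_l<1$. Statements (a) and (c) remain equivalent if the policy in (a) and the gains in (c) may also depend on the current mode $i$.
\end{corollary}

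\begin{proof}
Let $\phi$ be as in~(a). Projecting $\phi(x)$ onto $(\bigcap_i\ker B_i)^\perp$ does not change the closed loop. On this subspace $u\mapsto\max_i|B_iu|$ is a norm, and exponential stability gives $|B_i\phi(x)|=O(|x|)$. So the projected policy is $O(|x|)$, its cost is finite, and (b) holds.

Statement~(b) implies~(a) by~\eqref{eq:decay}. It implies~(c) whenever $\eta_l<1$, by Theorem~\ref{thm:main}(i) and $Q\succ0$. If~(c) holds, multiplying all $P_\alpha$ by a large constant gives a certificate, so (b) follows from~\eqref{eq:sound}.

For the last claim, apply the equivalence to the system with input $(u^1,\dots,u^M)\in\R^{mM}$ whose mode $i$ is $x\mapsto A_ix+B_iu^i$.
\end{proof}

\subsection{Relative accuracy of the computed bounds}

The constants in Theorem~\ref{thm:main} can be found without knowing $J^*$. Take any certificate, and any $\gamma>1$ such that $P_\alpha\preceq\gamma Q$ for one of its nodes. Then~\eqref{eq:gamma} holds by~\eqref{eq:sound}, and~\eqref{eq:default} gives $C$ and $\rho$. Thus $g_L(x)/(1+\eps_L)^2$ is a computable lower bound on $J^*(x)$ as soon as $\eta_L<1$.

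We can also compute one policy that is accurate at all states. Let $L$ and $l$ be as in Theorem~\ref{thm:main}(ii), let $\delta=C\rho^L$, and index the polytopes of Lemma~\ref{lem:cells} by $\Mset^{l-L}$ as above. After evaluating $g_L$ at their vertices, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\inf\ \mu\quad\text{s.t.}\quad\eqref{eq:cert}\text{ holds on }\calH_l(M),\qquad V_{\omega_b}(y)\leq\mu\,g_L(y)\quad\text{for all $b$ and all vertices $y$ of }D_b .
\end{equation}

\begin{proposition}\label{prop:sdp}
Program~\eqref{eq:sdp} is feasible with $\mu=(1+\sqrt2\,\eps_L)^2$. Every feasible point satisfies
\[
\frac{V(x)}{\mu(1+\delta)^2(1+\eps_L)^2}\leq J^*(x)\leq J^\phi(x)\leq V(x),\qquad\forall\,x\in\R^n .
\]
\end{proposition}

\begin{proof}
Feasibility follows from~\eqref{eq:cone} and $J^*\leq g_L$. By~\eqref{eq:sound} and homogeneity, it remains to prove the first inequality for $x\in D_b$. The convex function $V_{\omega_b}$ attains its maximum over $D_b$ at a vertex $y$, and $\ns{y}\leq(1+\delta)\ns{x}$. Theorem~\ref{thm:main}(i) then gives
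\[
V(x)\leq V_{\omega_b}(y)\leq\mu(1+\eps_L)^2\ns{y}^2\leq\mu(1+\eps_L)^2(1+\delta)^2J^*(x).\qedhere
\]
\end{proof}

Consequently, as $L\to\infty$, \emph{every} sequence of feasible points of~\eqref{eq:sdp} with vanishing optimality gap satisfies $V/J^*\to1$ uniformly. This addresses the gap between feasible and computed solutions noted in~\cite[Remark~3]{ninite}.

\section{Tightness of the convergence results}\label{sec:tight}

\subsection{The pointwise rate}

If $\eta_l\leq1/2$, Theorem~\ref{thm:main}(i) bounds the relative error by $\sqrt n\rho^l$ times a constant depending only on $C$ and $\rho$. Neither $\sqrt n$ nor $\rho^l$ can be improved in general, even without inputs.

\begin{theorem}\label{thm:sharp}
For every $n\geq2$ and $\rho\in(0,1)$, there is an autonomous system in dimension $n$, with $2^nn!$ modes, that satisfies Assumption~\ref{ass} and~\eqref{eq:decay} with $C=1/\rho$, and for which
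\[
g_l(e_1)\geq\Big(1+\tfrac12\sqrt{n-1}\,\rho^{l+3}\Big)J^*(e_1),\qquad\forall\,l\geq1 .
\]
\end{theorem}

\begin{proof}
Let $B_i=0$ and $A_i=\rho\Pi_i$, where $\Pi_i$ ranges over the signed permutation matrices. Let $Q=\frac12(I+\mathbf1\mathbf1^\top)$, where $\mathbf1$ is the all-ones vector. The function
\[
\Psi(x)\coloneqq\max_i\,(\Pi_ix)^\top Q\,\Pi_ix=\tfrac12\big(|x|^2+|x|_1^2\big)
\]
is invariant under all $\Pi_i$. The cost at time $k\geq1$ is at most $\rho^{2k}\Psi(x_0)$, with equality if the modes keep the state nonnegative. Hence
\[
J^*(x)=x^\top Qx+\nu\Psi(x),\qquad\nu\coloneqq\frac{\rho^2}{1-\rho^2}.
\]
In particular, $\nu\Psi\leq J^*\leq(1+\nu)\Psi$, which gives~\eqref{eq:decay} with $C=1/\rho$. Also, $J^*(e_j)=1+\nu=\sum_{k\geq0}\rho^{2k}$.

Fix a certificate on $\calH_l(M)$ and a node $\alpha$, and set $\Delta_j\coloneqq V_\alpha(e_j)-(1+\nu)$. For each mode $i$, the word $i\alpha$ labels a closed path at $\alpha$ of length $l+1$. Given $j$, we can choose $i$ so that the matrix product along this path maps $e_1$ to $\rho^{l+1}e_j$. The state at time $k$ is then $\pm\rho^k$ times a basis vector, and $Q$ has unit diagonal. Summing~\eqref{eq:cert} along the path gives $V_\alpha(e_1)\geq\sum_{k=0}^l\rho^{2k}+\rho^{2l+2}V_\alpha(e_j)$, that is,
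\begin{equation}\label{eq:return}
\Delta_1\geq\rho^{2l+2}\Delta_j,\qquad j=2,\dots,n .
\end{equation}
For $t>0$, average the inequality $V_\alpha(x)\geq J^*(x)$ over the $2^n$ points $x=(\pm1,\pm t,\dots,\pm t)$. The off-diagonal terms of $P_\alpha$ and $Q$ cancel, and $\Psi(x)\geq|x|^2+(n-1)t$. We obtain
\[
\Delta_1+t^2\sum_{j=2}^n\Delta_j\geq\nu(n-1)t .
\]
For $t=\rho^{l+1}/\sqrt{n-1}$, the left-hand side is at most $2\Delta_1$ by~\eqref{eq:return}. So $\Delta_1\geq\frac12\nu\sqrt{n-1}\,\rho^{l+1}$. Since $\nu=\rho^2J^*(e_1)$, and the certificate and the node were arbitrary, the theorem follows.
\end{proof}

\begin{remark}
For autonomous systems, the proof of~\cite[Theorem~2]{ninite} gives an error $O(\rho^{2l})$ on dual De Bruijn graphs. Theorem~\ref{thm:sharp} shows that primal graphs, which allow convex synthesis, can need asymptotically twice the order for the same accuracy.\hfill$\triangleleft$
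\end{remark}

\subsection{Global objectives and uniform accuracy}

The next example shows that the trace and log-det objectives of~\cite{ninite} cannot replace~\eqref{eq:sdp}. It also shows that uniform convergence can be slower than pointwise convergence.

\begin{proposition}\label{prop:logdet}
Let $n\geq2$, $\rho\in(0,1)$ and $\Pi=e_1e_1^\top$. Consider the autonomous system with $A_1=\rho\Pi$, $A_2=\rho(I-\Pi)$ and $Q=I$.
\begin{enumerate}
\item[(i)] On every complete graph, each certificate that minimizes $\sum_\alpha\log\det P_\alpha$ or $\sum_\alpha\operatorname{trace}P_\alpha$ satisfies $V(x)=\frac2{2-\rho^2}J^*(x)$ at $x=e_1+e_2$.
\item[(ii)] A certificate with $V\leq(1+\eps)J^*$ needs at least $c_0\,\eps^{-(n-1)/2}$ nodes, where $c_0=c_0(n,\rho)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
A worst switching signal repeats its first mode. So $J^*(x)=|x|^2+\nu\max\{x_1^2,|x|^2-x_1^2\}$, with $\nu=\rho^2/(1-\rho^2)$. By~\eqref{eq:sound}, every node satisfies
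\begin{equation}\label{eq:two}
P_\alpha\succeq I+\nu\Pi,\qquad P_\alpha\succeq I+\nu(I-\Pi).
\end{equation}

(i) By~\eqref{eq:two}, the diagonal entries of $P_\alpha^{-1}$ are at most $1/(1+\nu)$. Hadamard's inequality gives $\det P_\alpha\geq(1+\nu)^n$, with equality only for $P_\alpha=(1+\nu)I$. Moreover, $\operatorname{trace}P_\alpha\geq n(\det P_\alpha)^{1/n}$. The choice $P_\alpha=(1+\nu)I$, $K_\alpha=0$ is a certificate on every complete graph. Hence both objectives force $P_\alpha=(1+\nu)I$ for all $\alpha$. The ratio $V/J^*$ at $e_1+e_2$ is then $2(1+\nu)/(2+\nu)=2/(2-\rho^2)$.

(ii) By~\eqref{eq:two}, the matrix $E_\alpha\coloneqq P_\alpha-I-\nu\Pi$ is positive semidefinite, and $x^\top E_\alpha x\geq\nu|x|^2$ on $e_1^\perp$. So its second smallest eigenvalue is at least $\nu$. For each unit vector $x$ with $x_1^2\geq1/2$, some node satisfies $x^\top E_\alpha x\leq\eps(1+\nu)$. Then $x$ lies within distance $\sqrt\eps/\rho$ of a line that depends only on $\alpha$. The unit vectors within distance $r$ of a line have spherical measure $O(r^{n-1})$. Comparing measures gives the result.
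\end{proof}

In this example, the pointwise error on $\calH_l(2)$ is $O(\rho^l)$, while the uniform error is at least a constant times $4^{-l/(n-1)}$. Since $\rho$ can be arbitrarily small, $\theta$ cannot be replaced by $1$ in Theorem~\ref{thm:main}.

\section{Number of nodes needed for a given accuracy}\label{sec:size}

For De Bruijn graphs, Theorem~\ref{thm:main} gives a number of nodes that is polynomial in $1/\eps$, with a degree that depends on $M$ and $\rho$. Graphs adapted to the system remove this dependence.

\begin{theorem}\label{thm:size}
Let $n\geq2$ and $\gamma>1$. Consider the class of systems~\eqref{eq:system} in dimension $n$ that satisfy~\eqref{eq:gamma}, with any numbers of modes and inputs. There are constants $c_1,c_2,\bar\eps>0$, depending only on $n$ and $\gamma$, such that the following holds for all $\eps\in(0,\bar\eps)$.
\begin{enumerate}
\item[(i)] Every system in the class has a certificate with $V\leq(1+\eps)J^*$ on some complete graph with at most $c_1\,\eps^{-(n-1)}$ nodes.
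\item[(ii)] For some system in the class, depending on $\eps$, every complete graph that carries a certificate with $V\leq(1+\eps)J^*$ has at least $c_2\big(\eps\sqrt{\log(1/\eps)}\big)^{-(n-1)}$ nodes.
\end{enumerate}
\end{theorem}

Part~(ii) uses the following lemma, proved in Appendix~\ref{app}. It describes a cost for which a linear gain that is nearly optimal in one direction is very poor in the orthogonal ones.

\begin{lemma}\label{lem:l1}
Let $n\geq2$, let $Z\in\R^{n\times m}$ have columns of Euclidean norm one, and set
\[
F(x,u)\coloneqq|u|_1+2|x-Zu|_1 .
\]
Let $K\in\R^{m\times n}$, and let $G$ be a symmetric matrix, with eigenvalues $\lambda_1\leq\dots\leq\lambda_n$, such that $F(x,Kx)^2\leq x^\top Gx$ for all $x$. Then $\lambda_1\geq1$. If $\lambda_1\leq1+\zeta$ for some $\zeta\in(0,1)$, then
\[
\lambda_2\geq\frac1{\zeta\,(10+4\log(1/\zeta))}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
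Choose coordinates in which $Q=I$, and let $\eps\leq1$.

\medskip\noindent\textbf{Step 1. A coarse certificate of bounded size.}
Apply Proposition~\ref{prop:core} with the constants~\eqref{eq:default}, the least $L$ such that $\eta_L<1$, $p=0$, $\delta=0$ and any $z_\varnothing$. This gives a certificate with $I\preceq P_\alpha\preceq\Gamma_0I$, where $\Gamma_0\coloneqq nv_0\gamma$ depends only on $n$ and $\gamma$.

Partition $\{P:I\preceq P\preceq\Gamma_0I\}$ into $N_0=N_0(n,\gamma)$ sets of diameter at most $1/(2\Gamma_0)$ in spectral norm. Keep one representative node for each set that contains some $P_\alpha$. For each edge $(\alpha,\beta,i)$ leaving a kept node, replace $\beta$ by its representative $\hat\beta$. The resulting graph is complete. Writing $x^+=(A_i+B_iK_\alpha)x$, we have $|x^+|^2\leq V_\beta(x^+)\leq V_\alpha(x)\leq\Gamma_0\,c(x,K_\alpha x)$. Therefore
\[
2V_{\hat\beta}(x^+)\leq2V_\beta(x^+)+|x^+|^2/\Gamma_0\leq2V_\alpha(x)-c(x,K_\alpha x).
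\]
So the functions $W_\alpha\coloneqq2V_\alpha$ and the gains $K_\alpha$ form a certificate on a complete graph $\calG_0$ with at most $N_0$ nodes. It satisfies $W_\alpha(x)\leq\Gamma|x|^2$, where $\Gamma\coloneqq2\Gamma_0$.

\medskip\noindent\textbf{Step 2. Refinement by directions.}
Let $\delta\coloneqq\eps/\sqrt{12\gamma\Gamma(1+2\Gamma)}$, and take the vectors $z_b$ of Lemma~\ref{lem:cells}. For each pair $(b,i)$, fix a decomposition $f_i(z_b)=t(z_{b'}+d)$ as in~\eqref{eq:round}. By~\eqref{eq:bellman}, $t^2\leq1-c^*(z_b)$.

Define a graph whose nodes are the pairs $(\alpha,b)$, with an edge labeled $i$ from $(\alpha,b)$ to $(\beta,b')$ for each edge $(\alpha,\beta,i)$ of $\calG_0$. It is complete and has at most $N_0N(\delta)$ nodes. Let $a'\coloneqq1+2/\eps\leq3/\eps$. For $\xi=(\tau,s)\in\R\times\R^n$, set
\[
x_{\alpha,b}(\xi)\coloneqq\tau z_b+s,\qquad
u_{\alpha,b}(\xi)\coloneqq\tau\phi^*(z_b)+K_\alpha s,\qquad
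q_{\alpha,b}(\xi)\coloneqq(1+\eps)\tau^2+2a'W_\alpha(s).
\]
Along the edge above, take $\xi'\coloneqq(t\tau,\ s^++t\tau d)$, where $s^+\coloneqq(A_i+B_iK_\alpha)s$. Then the identity in~\eqref{eq:lift} holds.

Write $c_s\coloneqq c(s,K_\alpha s)$. We have $W_\beta(s^+)\leq W_\alpha(s)-c_s\leq\Gamma c_s$ and $|td|\leq\delta$. Two applications of~\eqref{eq:young} give
\begin{align*}
W_\beta(s^++t\tau d)&\leq\Big(1+\frac1{2\Gamma}\Big)W_\beta(s^+)+(1+2\Gamma)\Gamma\delta^2\tau^2
\leq W_\alpha(s)-\frac{c_s}2+\frac{\eps^2\tau^2}{12\gamma},\\
c(x_{\alpha,b}(\xi),u_{\alpha,b}(\xi))&\leq\Big(1+\frac\eps2\Big)c^*(z_b)\tau^2+a'c_s .
\end{align*}
Combining these estimates with $t^2\leq1-c^*(z_b)$, we get
\[
c(x_{\alpha,b}(\xi),u_{\alpha,b}(\xi))+q_{\beta,b'}(\xi')-q_{\alpha,b}(\xi)\leq\Big(\frac{\eps}{2\gamma}-\frac\eps2\,c^*(z_b)\Big)\tau^2\leq0,
\]
because $c^*(z_b)\geq|z_b|^2\geq1/\gamma$. Lemma~\ref{lem:lift} thus provides a certificate.

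Finally, write any state as $x=t(z_b+d)$ using~\eqref{eq:round}. For any $\alpha$, the choice $\xi=(t,td)$ gives
\[
V(x)\leq t^2\big(1+\eps+2a'\Gamma\delta^2\big)\leq(1+2\eps)J^*(x).
\]
Since $N_0N(\delta)=O(\eps^{-(n-1)})$, replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
Let $\nu\coloneqq(\gamma-1)/2$ and $a\coloneqq\sqrt{\nu/(1+\nu)}$, so that $\sum_{k\geq0}a^{2k}=1+\nu$. Let the columns of $Z$ form a finite subset of the Euclidean unit sphere that contains $e_1$, and whose convex hull contains the centered ball of radius $1/(1+\eps)$. The function $F$ of Lemma~\ref{lem:l1} equals $\max_i|\ell_i|$ for finitely many linear forms $\ell_i(x,u)$. Define a system by
\[
A_ix+B_iu\coloneqq a\,\ell_i(x,u)\,e_1,\qquad Q=I,\qquad R=\eps I .
\]

We first estimate $J^*$. Since $F(x,u)\geq|Zu|+|x-Zu|\geq|x|$, some mode always gives $|x_{k+1}|\geq a|x_k|$. So $J^*(x)\geq(1+\nu)|x|^2$. Conversely, let $\phi(x)$ be a solution of $Zu=x$ with least $\ell_1$ norm. Then $|\phi(x)|\leq F(x,\phi(x))\leq(1+\eps)|x|$. Moreover, $F(x,\phi(x))=|x|$ on the line $\R e_1$, which contains all states after time zero. Hence
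\[
J^*(x)\leq\big(1+\eps(1+\eps)^2+\nu(1+\eps)^3\big)|x|^2\leq(1+\nu)(1+\eps)^3|x|^2 .
\]
In particular, \eqref{eq:gamma} holds for small $\eps$.

Now take a certificate with $V\leq(1+\eps)J^*$, and set $G_\alpha\coloneqq(P_\alpha-I)/\nu$. By completeness, \eqref{eq:cert} and~\eqref{eq:sound},
\[
V_\alpha(x)\geq|x|^2+\max_iJ^*(A_ix+B_iK_\alpha x)\geq|x|^2+\nu F(x,K_\alpha x)^2 .
\]
So Lemma~\ref{lem:l1} applies to $K_\alpha$ and $G_\alpha$. By the upper bound on $J^*$, for each unit vector $x$ some node satisfies
\[
x^\top G_\alpha x\leq1+\zeta,\qquad\zeta\coloneqq\frac{1+\nu}{\nu}\big((1+\eps)^4-1\big)=\Theta(\eps).
\]
For this node, $1\leq\lambda_1\leq1+\zeta$. The distance $r$ from $x$ to the line spanned by the first eigenvector of $G_\alpha$ therefore satisfies $(\lambda_2-1)r^2\leq\zeta$. For small $\eps$, Lemma~\ref{lem:l1} gives $r=O(\eps\sqrt{\log(1/\eps)})$. Each node thus accounts for a set of spherical measure $O\big((\eps\sqrt{\log(1/\eps)})^{n-1}\big)$, with a constant depending only on $n$ and $\gamma$. These sets cover the sphere, which proves the bound.
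\end{proof}

\section{Conclusion}

For switched linear systems with inputs and a positive definite quadratic cost, the LMIs on primal De Bruijn graphs recover the optimal value function and give nearly optimal policies whenever the system is stabilizable. The worst-case pointwise error has order $\sqrt n\rho^l$, and its bound can be evaluated from any one feasible solution. For fixed $n\geq2$ and $\gamma$, the worst-case size of a complete graph with uniform accuracy $\eps$ has exponent exactly $n-1$.

Several questions remain. The explicit constants can be pessimistic at small orders, and we do not claim that the uniform exponent $\theta$ is optimal. The two bounds in Theorem~\ref{thm:size} differ by a factor of order $\log^{(n-1)/2}(1/\eps)$. The graph in its first part is built from the optimal policy, so that part is an existence result. Its second part uses systems whose numbers of modes and inputs grow as $\eps\to0$. For a fixed system, our results place the worst exponent between $(n-1)/2$ and $n-1$.

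\begin{thebibliography}{99}

\bibitem{ahmadi} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52(1):687--717, 2014.

\bibitem{lima} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.

\bibitem{lima2} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.

\bibitem{debauche} V.~Debauche, M.~Della Rossa, and R.~M. Jungers. Comparison of path-complete Lyapunov functions via template-dependent lifts. arXiv:2110.13474, 2021.

\bibitem{dellarossa} M.~Della Rossa, T.~Alves Lima, M.~Jungers, and R.~M. Jungers. Graph-based conditions for feedback stabilization of switched and LPV systems. \emph{Automatica}, 160:111427, 2024.

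\bibitem{gaubert} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241, 2011.

\bibitem{hulin} T.~Hu and Z.~Lin. Composite quadratic Lyapunov functions for constrained control systems. \emph{IEEE Trans. Automat. Control}, 48(3):440--450, 2003.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{kothare} M.~V. Kothare, V.~Balakrishnan, and M.~Morari. Robust constrained model predictive control using linear matrix inequalities. \emph{Automatica}, 32(10):1361--1379, 1996.

\bibitem{leedullerud} J.-W. Lee and G.~E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica}, 42(2):205--218, 2006.

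\bibitem{leekhar} J.-W. Lee and P.~P. Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Trans. Automat. Control}, 54(3):424--437, 2009.

\bibitem{lincoln} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming. \emph{IEEE Trans. Automat. Control}, 51(8):1249--1260, 2006.

\bibitem{ninite} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. A path-complete approach for optimal control of switched systems. arXiv:2602.04310, 2026.

\bibitem{ninite2} L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers. Robust optimal control of arbitrarily switched systems: A path-complete framework. arXiv:2607.15055, 2026.

\bibitem{scokaert} P.~O.~M. Scokaert and D.~Q. Mayne. Min-max feedback model predictive control for constrained linear systems. \emph{IEEE Trans. Automat. Control}, 43(8):1136--1142, 1998.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:l1}}\label{app}

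Since $F(x,u)\geq|Zu|+|x-Zu|\geq|x|$, we have $\lambda_1\geq1$. Assume now that $\lambda_1\leq1+\zeta$. Let $x,y$ be orthonormal eigenvectors of $G$ for $\lambda_1$ and $\lambda\coloneqq\lambda_2$. Denote the columns of $Z$ by $z_j$, and set
\[
u\coloneqq Kx,\quad v\coloneqq Ky,\quad r\coloneqq x-Zu,\quad r'\coloneqq y-Zv,\quad s_j\coloneqq|z_j^\top y|\leq1,\quad T\coloneqq\sqrt{\lambda/\zeta}.
\]

\medskip\noindent\textbf{Step 1. Consequences of near-optimality.}
For all $h\geq0$,
\[
F(x\pm hy,u\pm hv)\leq\sqrt{1+\zeta+\lambda h^2}\leq1+\tfrac12(\zeta+\lambda h^2).
\]
We average over the two signs, using
\[
\tfrac12\big(|u_j+hv_j|+|u_j-hv_j|\big)=|u_j|+(h|v_j|-|u_j|)_+,\qquad
|r+hr'|_1+|r-hr'|_1\geq|r|+h|r'| .
\]
This yields
\begin{equation}\label{eq:avg}
|u|_1+|r|+\sum_j(h|v_j|-|u_j|)_++h|r'|\leq1+\tfrac12(\zeta+\lambda h^2).
\end{equation}
Next, $1=x^\top(Zu+r)$ and $|z_j^\top x|\leq\sqrt{1-s_j^2}\leq1-s_j^2/2$, so
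\begin{equation}\label{eq:dual}
|u|_1+|r|\geq1+\tfrac12\sum_j|u_j|s_j^2 .
\end{equation}
With $h=0$, inequalities~\eqref{eq:avg} and~\eqref{eq:dual} give
\begin{equation}\label{eq:moment}
|u|_1\leq2,\qquad\sum_j|u_j|s_j^2\leq\zeta .
\end{equation}
With $h=1/t$ and $0<t\leq T$, we have $\zeta\leq\lambda h^2$, and the same two inequalities give
\begin{equation}\label{eq:tail}
\sum_j(|v_j|-t|u_j|)_++|r'|\leq\frac\lambda t .
\end{equation}

\medskip\noindent\textbf{Step 2. A truncated second moment.}
Let $p_j\coloneqq\min\{|v_j|/|u_j|,T\}$ if $u_j\neq0$, and $p_j\coloneqq0$ otherwise. Then, for $t>0$,
\[
|v_j|=p_j|u_j|+(|v_j|-T|u_j|)_+,\qquad|u_j|(p_j-t)_+\leq(|v_j|-t|u_j|)_+ .
\]
Since $p_j\leq T$ and $\sqrt\lambda\leq T$,
\[
p_j^2\leq2\lambda+2(p_j-\sqrt\lambda)_+^2=2\lambda+4\int_{\sqrt\lambda}^T(p_j-t)_+\,dt .
\]
Multiply by $|u_j|$, sum over $j$, and use~\eqref{eq:moment} and~\eqref{eq:tail}. We obtain
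\begin{equation}\label{eq:second}
\sum_j|u_j|p_j^2\leq4\lambda+4\lambda\log\frac{T}{\sqrt\lambda}=\lambda\big(4+2\log(1/\zeta)\big).
\end{equation}

\medskip\noindent\textbf{Step 3. Conclusion.}
By~\eqref{eq:tail} with $t=T$,
\[
1=y^\top(Zv+r')\leq\sum_js_j|v_j|+|r'|\leq\sum_j|u_j|s_jp_j+\frac\lambda T .
\]
Cauchy--Schwarz, \eqref{eq:moment} and~\eqref{eq:second} then give
\[
1\leq\sqrt{\lambda\zeta}\,\Big(\sqrt{4+2\log(1/\zeta)}+1\Big).
\]
Squaring and using $(s+1)^2\leq2s^2+2$ yields $1\leq\lambda\zeta\,(10+4\log(1/\zeta))$, as claimed.\hfill$\square$

\end{document}
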